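# Lower bounds on the number of EM runs for Gaussian mixtures with uniform noise under separation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm cannot search over the endpoints of a uniform noise component. The MEMR algorithm of Coretto (2022) therefore starts one run from each of the $\binom n2$ pairs of observations. We study how short the list of pairs can be if it is fixed before the runs and a loss $\Delta\in[0,n]$ in profile log-likelihood is tolerated. We mainly consider distinct observations with a regular ML fit, meaning that its locations are bounded and its scales and noise level are bounded away from zero. If the list is chosen from ranks alone, as with quantile grids, order $n^2/(1+\Delta)^2$ pairs are necessary and sufficient. If it may use all values except an arbitrarily small fixed fraction of the lowest observations, the sharp order is $\min\{n^2,n/\Delta\}$. For the latter rules and iid samples from piecewise smooth densities, exact maximization has minimax order $n^{2/3}$, up to logarithmic factors. The optimal lists consist of knots of Grenander estimators. Without regularity, the separation constraint yields a list of $O(n^{3/2}\Delta^{-1/2}\log\Lambda)$ pairs, where $\Lambda$ is the data range divided by the smallest gap. We do not prove that this last bound is sharp.

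**Keywords** Mixture models · Noise component · EM algorithm · Lower bounds · Profile likelihood · Grenander estimator

## 1 Introduction

We study the cost of locating the noise component when a univariate Gaussian mixture with uniform noise is fitted by maximum likelihood (ML).

Banfield and Raftery (1993) spread the noise over the range of the data. Coretto and Hennig (2011) treated its endpoints as parameters. They showed that pairs of observations give local maxima of the likelihood, and that EM does not move the endpoints after its first step. Coretto (2022) added a constraint that separates the noise from the Gaussian components, and proposed the "*multiple EM runs*" (MEMR) algorithm, which runs EM once for every pair of observations. For large samples, Remark 4 of that paper replaces the observations by $K$ empirical quantiles (Options A and B). These shortcuts are supported by experiments only.

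We ask how many pairs are needed to come within $\Delta$ of the maximum log-likelihood. The rule that chooses the pairs must be restricted in some way, since otherwise it could solve the problem first and list a single pair. We consider two classes.

*Rank rules* choose pairs of ranks without looking at the values. They include MEMR, Options A and B, and random subsampling.

*Tail rules* may use all observations except a fixed fraction of the lowest ones, for instance the lowest 1%. Their computing time is unlimited.

Table 1 summarizes the results. For exact maximization in the worst case, no tail rule improves on MEMR by more than a constant factor. If a loss of one unit is accepted, a linear number of runs is necessary and sufficient for regular data, while quantile grids still need a quadratic number.

**Table 1** Order of the number of pairs needed for a loss of at most $\Delta\le n$. Regularity is defined in Sect. 2. The iid rows refer to piecewise smooth densities, and their lower bounds are minimax.

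| Rule | Data | Necessary | Sufficient |
|---|---|---|---|
| Rank | regular | $n^2/(1+\Delta)^2$ | $n^2/(1+\Delta)^2$ |
| Rank | regular, iid | $n^2/(\Delta+\log n)^2$ | $n^2/(1+\Delta)^2$ |
| Tail | regular | $\min\{n^2,n/\Delta\}$ | $\min\{n^2,n/\Delta\}$ |
| Tail | regular, iid | $\min\{(n/\log n)^{2/3},n/\Delta\}$ | $\min\{n^{2/3}\log^2n,n/\Delta\}$ |
| Tail | not necessarily regular | $\min\{n^2,n/\Delta\}$ | $n^{3/2}\Delta^{-1/2}\log\Lambda$ |

Other negative results on mixture likelihoods concern the Gaussian parameters. Améndola et al. (2016) constructed samples with many critical points, and Jin et al. (2016) showed that EM can be trapped in bad local maxima. Our lower bounds hold even if every run reaches its global maximum. We know of no earlier lower bound for the endpoint search, and of no subquadratic list with a guarantee.

The upper bounds borrow several ideas. Convex hulls were used to discard candidate segments by Bernholt et al. (2007), and candidate change points by Romano et al. (2023). The latter also count hull vertices with the theorem of Sparre Andersen (1954). In those problems the criterion depends on a segment through a fixed low-dimensional statistic. Here each observation has a weight that depends on the unknown Gaussian components. Thinning a convex curve at a quadratic cost goes back to Dudley (1974). The order $n^{1/3}$ is familiar for the number of knots of the estimator of Grenander (1956); see Groeneboom (2011).

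Section 2 introduces the model and the rules. Section 3 states the lower bounds, Sect. 4 constructs the lists, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 The model and lists of endpoints

Let $\phi(x;\mu,\sigma)$ be the normal density, and consider

$$f(x;\theta)=(1-\pi_0)h(x)+\pi_0\frac{I_{[\beta_1,\beta_2]}(x)}{\beta_2-\beta_1},\qquad h(x)=\sum_{g=1}^G\alpha_g\phi(x;\mu_g,\sigma_g),$$

where the $\alpha_g\ge0$ sum to one. Fix $G\ge1$, $\gamma>0$ and $\pi_{\max},d\in(0,1)$. As in Coretto (2022), put $s_{\min}=\exp(-n^d)$ and let $\Theta_n$ be defined by

$$\sigma_g\ge s_{\min},\qquad \beta_2-\beta_1\ge\sqrt{12}\,s_{\min},\qquad \mu_g+\gamma\sigma_g\le\beta_1,\qquad \pi_0\le\pi_{\max}.$$

The third condition is the separation constraint (RS). Noise in the left tail is treated by reflection.

The data are $x_1<\dots<x_n$. Throughout, we assume that all gaps are at least $\sqrt{12}\,s_{\min}$, so that every pair is admissible. For samples from a bounded density this holds with probability tending to one. Let $L_n(\theta)=\sum_m\log f(x_m;\theta)$, and define the profile log-likelihood

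$$L_n(i,j)=\sup\{L_n(\theta):\theta\in\Theta_n,\ (\beta_1,\beta_2)=(x_i,x_j)\},\qquad i<j.$$

This is the best value that an EM run at $(x_i,x_j)$ can reach. A *list* $S$ is a set of index pairs, and its *loss* is

$$R_n(S)=\max_{i<j}L_n(i,j)-\max_{(i,j)\in S}L_n(i,j).$$

The empty list has infinite loss.

A *rule* produces a list. It may be randomized, and it may depend on $n$, $\Delta$ and all constants. For a *rank rule*, the list is independent of the data. Fix $\eta\in(0,1/4]$. For a *tail rule*, the listed pairs with $i>\eta n$ depend on the data only through $(x_m)_{m>\eta n}$.

Fix $\rho\in(0,1)$ and let $W=[-1/\rho,1/\rho]$. A parameter is *$\rho$-regular* if

$$\pi_0\ge\rho,\qquad \sigma_g\ge\rho,\qquad \beta_2-\beta_1\ge\rho,\qquad \mu_g,\beta_1,\beta_2\in W.$$

A data set is $\rho$-regular if $L_n$ has a $\rho$-regular maximizer over $\Theta_n$. The observations themselves need not be bounded. For large $n$ the endpoints of such a maximizer are observations, because otherwise a slightly shorter interval would have a higher likelihood. In this case $R_n(S)$ is the loss relative to the constrained ML estimator.

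A density $p$ is *piecewise smooth* if $\log p$ is Lipschitz on each of finitely many intervals that partition $W$.

**Remark 1** Suppose that the sample comes from the model, with $G$ distinct Gaussian components, positive proportions, and the separation and noise proportion constraints satisfied. Its density is piecewise smooth. By the consistency result of Coretto (2022, Proposition 2), the sample is eventually $\rho$-regular for small enough $\rho$. Regularity fails when the fit has a very narrow component. That case is covered by Proposition 5.

## 3 Lower bounds

We read $n/0$ as $+\infty$. The next proposition is the main result.

**Proposition 1** *There is $\rho_0>0$, depending on $(G,\gamma,\pi_{\max})$, with the following property. For each $\rho\le\rho_0$ there are $c>0$ and a family $\mathcal P$ of uniformly piecewise smooth densities such that, for all large $n$, all $\Delta\in[0,n]$ and every tail rule:*

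1. *There is a $\rho$-regular data set on which, with probability at least $3/4$,*
$$R_n(S)>\Delta\quad\text{or}\quad |S|>c\min\{n^2,\ n/\Delta\}.$$
2. *There is $p\in\mathcal P$ such that, with probability at least $3/4$, an iid sample from $p$ is $\rho$-regular and*
$$R_n(S)>\Delta\quad\text{or}\quad |S|>c\min\{(n/\log n)^{2/3},\ n/\Delta\}.$$

The examples are small perturbations of a density of the model, with its two jumps replaced by steep ramps. Changing only the lowest observations changes the fitted Gaussian tail. This moves the two optimal endpoints independently along their ramps, and a tail rule cannot tell where they have gone.

**Proposition 2** *For rank rules, Proposition 1 holds with the bounds on $|S|$ replaced by*
$$c\,n^2/(1+\Delta)^2\quad\text{in part 1},\qquad c\,n^2/(\Delta+\log n)^2\quad\text{in part 2}.$$
*Here $\mathcal P$ consists of densities of the model, truncated far in the tails.*

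**Remark 2** Options A and B list at most $K^2$ pairs. By Proposition 2, for $K$ up to a small multiple of $n$, they lose at least a constant times $n/K$ on some regular data set. This holds for every choice of the $K$ quantile levels.

## 4 Lists that attain the bounds

Fix $\kappa>0$. Split the observations in $W$ into two blocks, those with $m\le\eta n$ and those with $m>\eta n$. Within each block, find the vertices of

- the greatest convex minorant of the points $(-e^{-\kappa x_m},m)$;
- the least concave majorant of the points $(e^{\kappa x_m},m)$.

Let $\mathcal A$ and $\mathcal B$ be the respective sets of indexes, pooled over the blocks. They are the knots of Grenander-type estimators computed from transformed data, and they can be found in $O(n)$ operations after sorting. Put $S_\infty=\{(i,j)\in\mathcal A\times\mathcal B:i<j\}$.

For a thinned version, let $t$ run through $K$ equally spaced points that span $[-1/\rho-1,1/\rho+1]$. For each $t$ and each block, take

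$$\arg\min_m\Big\{\frac mn+e^{\kappa(t-x_m)}\Big\}\quad\text{and}\quad\arg\max_m\Big\{\frac mn-e^{\kappa(x_m-t)}\Big\}\tag{1}$$

as a left and a right index, breaking ties arbitrarily. Let $S_K$ consist of all pairs $i<j$ of a left and a right index, so that $|S_K|\le4K^2$. Both constructions are tail rules.

**Proposition 3** *Let $\kappa$ exceed a constant that depends only on $(\rho,\gamma,\pi_{\max})$. There are $C$ and $K_0$, depending only on $(\rho,\gamma,\pi_{\max},\kappa)$, such that for all large $n$ and every $\rho$-regular data set:*

1. *$R_n(S_\infty)=0$;*
2. *$R_n(S_K)\le Cn/K^2$ for all $K\ge K_0$;*
3. *for each $\Delta\in[0,n]$, an equally spaced grid of ranks with at most $Cn^2/(1+\Delta)^2$ pairs has loss at most $\Delta$.*

Thus, replacing $K$ quantiles by the indexes (1) reduces the worst-case loss from order $n/K$ to order $n/K^2$. By Proposition 1, no tail rule has a better order.

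**Proposition 4** *For an iid sample from a piecewise smooth density, $\mathrm E|\mathcal A|$ and $\mathrm E|\mathcal B|$ are $O(n^{1/3}\log n)$. Hence $|S_\infty|=O_P(n^{2/3}\log^2n)$.*

We now drop regularity. The constraint (RS) makes $h$ decreasing on $[\beta_1,\infty)$, and this is enough to shorten the search for the right endpoint. Let $\mathcal H_i$ be the set of vertex indexes of the least concave majorant of $\{(x_j,j):j>i\}$. Let $\Lambda=(x_n-x_1)/\min_m(x_{m+1}-x_m)$.

**Proposition 5** *For every data set, the list $\{(i,j):j\in\mathcal H_i\}$ has loss zero. For each $\Delta\in(0,n]$ it has an explicit sublist with loss at most $\Delta$ and at most*
$$n\big(4+2\sqrt{2n/\Delta}\,\log\Lambda\big)$$
*pairs. Both lists are tail rules, and neither depends on $G$, $\gamma$ or $\pi_{\max}$.*

## 5 Conclusions and final remarks

For regular fits we have determined the worst-case order of the number of EM runs, for rank rules and for tail rules, at every tolerance $\Delta\le n$. For random samples the bounds agree up to logarithmic factors.

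The lower bounds concern lists fixed before the runs. They do not cover adaptive searches, or rules that first fit the Gaussian components to the whole sample. The upper bounds guarantee that a good pair is listed. As with MEMR, they do not guarantee that EM reaches the profile maximum at that pair. The constants obtained in Proposition 3 are large, and we make no recommendation for $\kappa$ in practice. Finally, for fits that are not regular, a gap between $n$ and $n^{3/2}\log\Lambda$ remains at $\Delta=1$.

## Appendix: Proofs of statements

Write $a=\beta_1$, $b=\beta_2$, $\ell=b-a$ and

$$y(x)=\frac{\pi_0}{(1-\pi_0)\ell h(x)},\qquad w=\log(1+y),\qquad \tau=\frac y{1+y},\qquad T=\sum_{x_m\in[a,b]}\tau(x_m).$$

Then

$$L_n(\theta)=\sum_m\log\{(1-\pi_0)h(x_m)\}+\sum_{x_m\in[a,b]}w(x_m).\tag{2}$$

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\Delta$ or the data.

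### Moving the endpoints

Define the signed counts

$$k=k(\delta)=\#\{x_m<a+\delta\}-\#\{x_m<a\},\qquad k'=k'(\delta')=\#\{x_m\le b+\delta'\}-\#\{x_m\le b\}.$$

**Lemma 1** *Let $\theta\in\Theta_n$ be $\rho$-regular, let $|\delta|,|\delta'|\le\rho/3$, and let $\iota\in\{0,1\}$. Obtain $\theta'$ by moving the endpoints to $(a+\delta,b+\delta')$ and adding $\iota\delta$ to every mean. Let $D$ be the derivative of $L_n$ at $\theta$ with respect to a common shift of the means. Then $c\le w\le C$ on $W$ and, with $\nu=|\delta|+|\delta'|$,*

$$L_n(\theta')-L_n(\theta)\ge\Big(\frac T\ell+\iota D\Big)\delta-w(a)k+w(b)k'-\frac T\ell\delta'-C\nu\,(n\nu+|k|+|k'|).\tag{3}$$

*The constants depend only on $(\rho,\gamma,\pi_{\max})$.*

*Proof* Regularity and (RS) give $\rho\le\sigma_g\le2/(\rho\gamma)$. Hence $\log h$ and its first two derivatives are uniformly bounded within distance one of $W$, which gives the bounds on $w$. On the whole line $(\log h)''\ge-\rho^{-2}$, because $h(x)e^{x^2/(2\rho^2)}$ is a sum of log-convex functions.

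First change the means and the length $\ell$ in (2), keeping the set of observations in the second sum fixed. The resulting function of $(\delta,\delta')$ has gradient $(T/\ell+\iota D,-T/\ell)$ at the origin, and the eigenvalues of its Hessian are at least $-Cn$. Now update the set of observations. Those that cross the left endpoint contribute $-k\{w(a)+O(\nu)\}$. Those that cross the right endpoint contribute $k'\{w(b)+O(\nu)\}$. ∎

### Common setting for the lower bounds

Let $\theta^*$ have

$$\pi_0=\pi_{\max}/2,\qquad \alpha_g=1/G,\qquad \mu_g=g-G,\qquad \sigma_g=1,\qquad (a,b)=(Z,Z+1),$$

and let $f^*$ be its density. The large constant $Z>\gamma+1$ depends only on $(G,\gamma,\pi_{\max})$ and is fixed in Step 2 below. We use the coordinates $\theta=(\vartheta,a,b)$ and $\vartheta=(\lambda,\xi)$, where $\lambda=\log\{\pi_0/(1-\pi_0)\}$ and $\xi\in\mathbb R^{3G-1}$ contains the free parameters of $h$.

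Choose $\rho_0$ so that a neighborhood of $\theta^*$ is $\rho_0$-regular. We write $V$ for a small closed ball around $\theta^*$ in this neighborhood, on which all constraints are strict for large $n$.

Given a density $p$ with distribution function $F$, generate the data as $x_m=F^{-1}(U_m)$, in one of two ways.

- For part 1 of each proposition, let $U_m=m/(n+1)$ and put $B=0$.
- For part 2, let the $U_m$ be uniform order statistics and put $B=C\log n$.

With $U_0=0$ and $U_{n+1}=1$, we have

$$|(n+1)(U_{m+r}-U_m)-r|\le\sqrt{Br}+B\qquad(0\le m<m+r\le n+1).\tag{4}$$

In the random case this holds with probability tending to one, by Bernstein's inequality for binomial variables and a union bound. We work on this event, intersected with the event that all spacings $U_{m+1}-U_m$ exceed $n^{-3}$, whose probability also tends to one.

Let $F_n$ be the empirical distribution function. By (4) and integration by parts, every function $\varphi$ with finite total variation on the support of $p$ satisfies

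$$\Big|\int\varphi\,d(F_n-F)\Big|\le C\,\mathrm{TV}(\varphi)\Big(\frac1n+\sqrt{\frac Bn}\Big).\tag{5}$$

**Lemma 2** *For every $V$ there is $c_0>0$ with the following property. Let $p$ range over densities that are supported on a common bounded interval, are uniformly bounded above and away from zero there, and satisfy $\int p\log(p/f^*)\le c_0$. For large $n$, every $\theta\in\Theta_n$ with $L_n(\theta)\ge L_n(\theta^*)-c_0n$ lies in $V$ after relabeling. In particular, the data set is $\rho$-regular for $\rho\le\rho_0$.*

*Proof* Write $f=f(\cdot;\theta)=\sum_{g=0}^Gf_g$ as the sum of its weighted components, and let $\tilde f=\sum_g\min(f_g,n)$. Each set $\{f_g>n\}$ is an interval of length at most $1/n$, so by (4) it contains $O(1+B)$ observations. Since $\log f\le n^d$,

$$L_n(\theta)\le\sum_m\log\{\tilde f(x_m)+1/n\}+O\{(1+B)n^d\}.$$

The total variation of $\log(\tilde f+1/n)$ is at most the sum of those of the functions $\log\{\min(f_g,n)+1/n\}$. By unimodality this sum is at most $2(G+1)\log(1+n^2)$. Apply (5), and then $\log z\le2(\sqrt z-1)$. Uniformly in $\theta$ and $p$,

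$$\frac{L_n(\theta)}n\le\int p\log(f+1/n)+o(1)\le\int p\log p-\int(\sqrt p-\sqrt f)^2+o(1).$$

Also $L_n(\theta^*)/n\ge\int p\log p-c_0-o(1)$, and $\int(\sqrt p-\sqrt{f^*})^2\le c_0$. The hypothesis on $\theta$ therefore gives $\|f-f^*\|_1\le6\sqrt{c_0}$ for large $n$.

It remains to show that $f(\cdot;\theta)\to f^*$ in $L^1$ forces $\theta\to\theta^*$, up to relabeling. Along a subsequence the weights converge, and each component converges vaguely to a distribution of its own type, to a point mass, or to zero. The limit $f^*$ has no atoms and has mass one, so the degenerate limits have weight zero. The jumps of $f^*$ identify the uniform component. Finite normal mixtures are identifiable (Teicher 1963), and $f^*$ has $G$ distinct normal components. This identifies all remaining parameters.

Finally, $L_n$ is upper semicontinuous on $V$, so its supremum is attained there. ∎

Call $(i,j)$ *$\Delta$-optimal* if $R_n(\{(i,j)\})\le\Delta$. Suppose that $\Delta\le c_0n/2$. By Lemma 2, the profile maximum of a $\Delta$-optimal pair is attained at some $\theta\in V$, and

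$$\nabla_\vartheta L_n(\theta)=0,\qquad L_n(\theta')-L_n(\theta)\le\Delta\quad\text{for all }\theta'\in\Theta_n.\tag{6}$$

Since $\int_{-\infty}^Zf^*>0.4$, such a pair has $i>\eta n$ when $V$ and $c_0$ are small.

**Counting argument.** We shall index the densities by a point $u$ in a fixed square. Given $(U_m)$ and the randomization of the rule, we shall verify two facts for a suitable $\varepsilon$:

- the listed pairs with $i>\eta n$ do not depend on $u$;
- each pair is $\Delta$-optimal only for $u$ in a set of diameter at most $C\varepsilon$.

Draw $u$ uniformly from the square. The probability that $|S|\le N$ and $R_n(S)\le\Delta$, or that the event on which we work fails, is then at most $CN\varepsilon^2+o(1)$. For $N=c\varepsilon^{-2}$ this is below $1/4$, so it is also below $1/4$ for some fixed $u$.

We may assume that $\varepsilon$ is below any fixed constant. Otherwise, decreasing $c$ makes $N<1$, and the bound on the list is trivial.

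### Proof of Proposition 1

We apply the counting argument with

$$\varepsilon=\max\{1/n,\ (\Delta/n)^{1/2},\ (B/n)^{1/3}\}.$$

Steps 1–3 construct the densities, and Step 4 bounds the diameter.

*Step 1: perturbing the lowest observations.* At $\theta^*$, the constant function and the coordinates of $\nabla_\xi\log h$ are linearly independent on every interval. Indeed, a relation $v_\xi^\top\nabla_\xi h=th$ extends to $\mathbb R$ by analyticity, and integration gives $t=0$. Then $v_\xi=0$, because the functions $x^r\phi(x;\mu_g,1)$ with $r\le2$ and $g\le G$ are linearly independent.

To the left of $a$, the score $\nabla_\vartheta\log f$ equals $(-\pi_0,\nabla_\xi\log h)$. It follows that the Fisher information $\mathcal I$ for $\vartheta$ at $\theta^*$, with the endpoints fixed, is positive definite.

Consider the directions $v$ that change only $(\lambda,\mu_G,\sigma_G)$ and satisfy $(\mathcal Iv)_\lambda=0$. They form a plane, and we let $v_1,v_2$ be a basis. Choose a compact interval $J$ with $\int_{-\infty}^{\max J}f^*<\eta/3$. By the linear independence just shown, there are smooth functions $q_1,q_2$ supported in $J$ such that

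$$\int q_r=0,\qquad \int q_r\,\nabla_\vartheta\log f(\cdot;\theta^*)=\mathcal Iv_r\qquad(r=1,2).$$

For a density $p$ and $u\in\mathbb R^2$, put $p_u=p+u_1q_1+u_2q_2$ and $\bar T=\int_a^bp\,\tau$. For fixed $(p,a,b)$, define

$$H(\vartheta,u)=\Big(\int p_u\nabla_\vartheta\log f,\ \ \log\frac{\bar T}{w(a)},\ \ \log\frac{\bar T}{w(b)}\Big)\in\mathbb R^{3G+2}.$$

*Step 2: for large $Z$, the Jacobian of $H$ is invertible at $p=f^*$, $\theta=\theta^*$, $u=0$.* Let $(v,z)$ be in its kernel. The first block of equations reads $-\mathcal Iv+\mathcal I(z_1v_1+z_2v_2)=0$, so $v=z_1v_1+z_2v_2$.

Denote derivatives in the direction $v$ by $\partial_v$. For some numbers $t_1,t_2$,

$$\chi(x):=\partial_v\log h(x)=r_G(x)\{t_1x+t_2(x^2-1)\},$$

where $r_G=\alpha_G\phi(\cdot;0,1)/h$ lies in $[1/G,1]$ on $[a,b]$. The function $t_1+t_2(x-1/x)$ is monotone there. Hence

$$\max_{[a,b]}|\chi|\le2G\max\{|\chi(a)|,|\chi(b)|\}.\tag{7}$$

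Put $\psi=\partial_v\log y=v_\lambda-\chi$ and $M=\max_{[a,b]}|\psi|$. On $[a,b]$ we have $f^*\tau=\pi_0$, so $\bar T=\pi_0$ and

$$\partial_v\log\bar T=\int_a^b(1-\tau)\psi.$$

Since $\int f^*\,\partial_\lambda\log f=\bar T-\pi_0$, the condition $(\mathcal Iv)_\lambda=0$ gives $\partial_v\log\bar T=(1-\pi_0)v_\lambda$. The last two kernel equations give

$$\frac{\tau(a)\psi(a)}{w(a)}=\frac{\tau(b)\psi(b)}{w(b)}=\partial_v\log\bar T.$$

As $Z\to\infty$, we have $1-\tau=O(e^{-Z^2/2})$ and $w=O(Z^2)$ on $[a,b]$. Thus $v_\lambda$, $\psi(a)$ and $\psi(b)$ are all $O(Z^2e^{-Z^2/2})M$, and so are $\chi(a)$ and $\chi(b)$. By (7), $M\le O(Z^2e^{-Z^2/2})M$.

Fix $Z$ so large that this forces $M=0$. Then $v_\lambda=0$ and $\chi=0$, so $v=0$ and $z=0$.

*Step 3: the family $\mathcal P$.* The first two derivatives of $\log f$ in $\vartheta$ are $O(1+x^4)$, uniformly near $\theta^*$. The Jacobian of $H$ is therefore continuous in $(\theta,u)$, and in $p$ with respect to the norm $\int|p|(1+x^4)$.

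Choose $V$, a square of values of $u$, and a neighborhood of $f^*$ so small that the Jacobian, multiplied by the inverse of the matrix in Step 2, is within $1/2$ of the identity. Integration along segments gives, for each fixed $(p,a,b)$,

$$|H(\vartheta,u)-H(\vartheta',u')|\ge c\,|u-u'|.\tag{8}$$

Let $c_0$ be the constant of Lemma 2 for this $V$. Obtain $p$ from $f^*$ by interpolating linearly across the two intervals of length $\omega$ centered at $Z$ and $Z+1$, restricting to $[-1/\omega,1/\omega]$, and normalizing. As $\omega\to0$, we have $p\le Cf^*$ and $p\to f^*$ almost everywhere.

By dominated convergence we can fix $\omega<\rho$ and a small square around $u=0$ on which:

- each $p_u$ is a density, and $\log p_u$ is uniformly Lipschitz on its support;
- inequality (8) and Lemma 2 apply;
- each $p_u$ gives mass less than $\eta/2$ to $(-\infty,\max J]$.

Let $\mathcal P=\{p_u\}$. The distribution functions agree to the right of $J$. By (4), the observations $x_m$ with $m>\eta n$ do not depend on $u$. Neither do the pairs with $i>\eta n$ that a tail rule lists.

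*Step 4: one pair serves few values of $u$.* Let $(i,j)$ be $\Delta$-optimal for $u$, and let $\theta$ be as in (6), so that $(a,b)=(x_i,x_j)$. By (5) and (6), the first block of $H(\vartheta,u)$ is $O(\varepsilon)$. By (5), also $T/n=\bar T+O(\varepsilon)$.

Put $r=\lceil n\varepsilon\rceil$, and move the left endpoint to $x_{i\pm r}$ with all other parameters fixed. For small $\varepsilon$ both moves are feasible. Since $p$ is Lipschitz and positive near $a$, (4) gives

$$x_{i\pm r}-x_i=\pm\frac r{np(a)}+O\Big(\frac{r^2}{n^2}+\frac{\sqrt{Br}}n\Big)=\pm\frac r{np(a)}+O(\varepsilon^2).$$

Apply Lemma 1 with $\iota=0$ to the better of the two moves. By (6),

$$n\varepsilon^2\ge\Delta\ge r\Big|\frac{T}{n\ell p(a)}-w(a)\Big|-Cn\varepsilon^2.$$

Hence $\bar T/w(a)=\ell p(a)+O(\varepsilon)$. The same argument at the right endpoint gives $\bar T/w(b)=\ell p(b)+O(\varepsilon)$. Therefore

$$H(\vartheta,u)=\big(0,\ \log\{\ell p(a)\},\ \log\{\ell p(b)\}\big)+O(\varepsilon).$$

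For a given pair $(i,j)$, the vector on the right does not depend on $u$. By (8), any two values of $u$ for which the pair is $\Delta$-optimal are within $C\varepsilon$ of each other. The counting argument proves both parts. ∎

### Proof of Proposition 2

Take $\varepsilon=(1+\Delta+B)/n$. Let $u=(u_1,u_2)$ range over a small square centered at $(Z,Z+1)$. Let $p_u$ be the density of $\theta^*$ with its endpoints replaced by $u$, restricted to $[-1/\omega,1/\omega]$ and normalized. Denote its distribution function by $F_u$. For any $V$, Lemma 2 applies once the square and $\omega<\rho$ are small enough.

Let $p_-$ and $p_+$ be the left and right limits of $f^*$ at $Z$. Put $\pi^*=p_+-p_-=\pi_{\max}/2$ and $w^*=\log(p_+/p_-)$. Then

$$\frac{\pi^*}{p_+}<w^*<\frac{\pi^*}{p_-}.\tag{9}$$

Let $(i,j)$ be $\Delta$-optimal, with $\theta$ as in (6). By taking $V$, the square and $\omega$ small, and $n$ large, we can make $w(a)$ arbitrarily close to $w^*$ and $T/(n\ell)$ arbitrarily close to $\pi^*$. Between $x_i$ and $u_1$, the density $p_u$ is then arbitrarily close to $p_+$ if $x_i\ge u_1$, and to $p_-$ otherwise.

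Move the left endpoint to the observation nearest to $u_1$ on the same side as $x_i$. Suppose that it moves by $r$ ranks. By (4) and Lemma 1 with $\iota=0$, the log-likelihood increases by at least

$$r\Big(w^*-\frac{\pi^*}{p_+}-\zeta\Big)-C(\sqrt{Br}+B)\qquad\text{or}\qquad r\Big(\frac{\pi^*}{p_-}-w^*-\zeta\Big)-C(\sqrt{Br}+B),$$

respectively, where $\zeta>0$ is as small as we wish. By (6) and (9), $r\le C(\Delta+B)$. Another application of (4) gives $|U_i-F_u(u_1)|\le C\varepsilon$. Using the jump at $Z+1$ in the same way gives $|U_j-F_u(u_2)|\le C\varepsilon$.

The normalizing constant of $p_u$ does not depend on $u$. Up to this constant, and with $h$ evaluated at $\theta^*$,

$$F_u(u_1)=(1-\pi^*)\int_{-1/\omega}^{u_1}h,\qquad F_u(u_2)=\pi^*+(1-\pi^*)\int_{-1/\omega}^{u_2}h.$$

Each expression depends on one coordinate of $u$, with derivative bounded away from zero. A given pair therefore confines $u$ to a set of diameter at most $C\varepsilon$. The list of a rank rule does not depend on $u$, so the counting argument applies. ∎

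### Proof of Proposition 3

Let $\theta$ be a $\rho$-regular maximizer with endpoints $(x_i,x_j)$. Take $n$ so large that $\sqrt{12}\,s_{\min}\le\rho/3$. The moves of Lemma 1 with $\iota=1$ preserve (RS), so they are feasible even when that constraint binds.

*Step 1: local optimality conditions.* Decreasing $\pi_0$ is feasible, so $\partial_\lambda L_n=T-n\pi_0\ge0$. Shifting all means to the left is feasible, so $D\ge0$. Taking $(\delta,\delta')=(\rho/3,0)$ in (3) gives $D\le Cn$. Hence the numbers

$$s=\frac{T/\ell+D}{n\,w(a)},\qquad s'=\frac{T}{n\ell\,w(b)}$$

lie in $[c,C]$.

The count $k(\delta)$ is zero or has the sign of $\delta$. With $\delta'=0$, optimality and (3) thus give

$$\{w(a)+C\delta\}\,k(\delta)\ge n\,w(a)s\delta-Cn\delta^2.$$

Treating the right endpoint in the same way, we find $\delta_0>0$ and $C_1$ such that, for $|\delta|,|\delta'|\le\delta_0$,

$$k(\delta)/n\ge s\delta-C_1\delta^2,\qquad k'(\delta')/n\le s'\delta'+C_1\delta'^2.\tag{10}$$

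The two inequalities are reflections of each other. We give the remaining details for the first.

*Step 2: a global supporting curve.* We claim that, for large $\kappa$,

$$\frac{k(\delta)}n\ge\frac s\kappa(1-e^{-\kappa\delta})+c\delta^2\qquad(|\delta|\le2/\rho).\tag{11}$$

Decrease $\delta_0$ so that $s/(2\delta_0)\ge C_1+1$, and take $\kappa\ge4/\delta_0$. There are three cases.

- For $|\delta|\le\delta_0$, the inequality $e^{-z}-1+z\ge z^2/(2+|z|)$ gives $\delta-(1-e^{-\kappa\delta})/\kappa\ge\delta^2/(2\delta_0)$. Combine this with (10).
- For $\delta>\delta_0$, monotonicity of $k$ and (10) give $k(\delta)/n\ge s\delta_0/2$, while $s/\kappa\le s\delta_0/4$.
- For $\delta<-\delta_0$, we have $k(\delta)/n\ge-1$, while $s(1-e^{\kappa\delta_0})/\kappa\le-2$ for large $\kappa$.

This proves (11).

Write $\Phi_t(m)=m/n+e^{\kappa(t-x_m)}$ and take $t=a+\kappa^{-1}\log(s/\kappa)$. For large $\kappa$ we have $|t-a|\le1$. Since $k(x_m-x_i)=m-i$, (11) says that

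$$\Phi_t(m)-\Phi_t(i)\ge c(x_m-x_i)^2\qquad(x_m\in W).\tag{12}$$

Thus $i$ uniquely minimizes a linear function of $(-e^{-\kappa x_m},m)$ with positive coefficient of $m$. Hence $i\in\mathcal A$. By reflection $j\in\mathcal B$, which proves part 1.

*Step 3: thinning.* Constants may now depend on $\kappa$. Let $\tilde t$ be a grid point with $|\tilde t-t|\le C/K$. Let $i'$ be the listed minimizer of $\Phi_{\tilde t}$ in the block that contains $i$, and put $\delta=x_{i'}-x_i$. Since $\Phi_{\tilde t}(i')\le\Phi_{\tilde t}(i)$, (12) gives

$$c\delta^2\le\Phi_t(i')-\Phi_t(i)\le\big|e^{\kappa t}-e^{\kappa\tilde t}\big|\,\big|e^{-\kappa x_{i'}}-e^{-\kappa x_i}\big|\le C|\delta|/K.$$

Therefore $\delta=O(1/K)$, and $\Phi_t(i')-\Phi_t(i)=O(1/K^2)$. Expanding the exponential gives

$$(i'-i)/n=s\delta+O(1/K^2).$$

Similarly, there is a listed right index $j'$ with $\delta'=x_{j'}-x_j=O(1/K)$ and $(j'-j)/n=s'\delta'+O(1/K^2)$.

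For $K\ge K_0$ we have $i'<j'$, and Lemma 1 applies. By the definitions of $s$ and $s'$, the linear terms in (3) cancel up to $O(n/K^2)$. The remainder has the same order. This proves part 2.

*Step 4: rank grids.* The interval $[a,b]$ contains at least $T\ge n\rho$ observations. Let $r=1+\lfloor c\Delta\rfloor$ with $c$ small. Round $i$ up and $j$ down to multiples of $r$. For large $n$ the result is a feasible pair. By (2), the observations that remain in the interval gain likelihood. At most $2(r-1)$ observations leave it, and each loses at most $C$. The loss is at most $2Cc\Delta\le\Delta$, which proves part 3. ∎

### Proof of Proposition 4

We use the following theorem of Sparre Andersen (1954). Suppose that a walk has $r$ exchangeable increments with a joint density. Then the number of edges of its concave majorant, or of its convex minorant, is distributed as the number of cycles of a uniform random permutation of $r$ objects. In particular, its mean and variance are at most $1+\log r$.

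Under either transformation, the observations in $W$ have a density whose logarithm is piecewise Lipschitz on a bounded interval. Divide this interval into $O(n^{1/3})$ cells of length at most $n^{-1/3}$, each contained in one piece. A vertex of the hull of a block is also a vertex of the hull of the points of that block in its own cell.

Condition on the number of observations in each cell and to the left of $W$. A block then meets a cell in consecutive order statistics with fixed ranks. If the $N$ points in the cell were uniform, their spacings would be exchangeable. The number of vertices would then have second moment $O(\log^2n)$.

The actual density of one point in the cell, relative to the uniform density, is $1+O(n^{-1/3})$ and has mean one. Its second moment is thus at most $1+Cn^{-2/3}$. By the Cauchy–Schwarz inequality, the conditional expected number of vertices in the cell is at most

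$$C(1+Cn^{-2/3})^{N/2}\log n.$$

The variable $N$ is binomial with success probability $O(n^{-1/3})$. Hence $\mathrm E(1+Cn^{-2/3})^N\le(1+C/n)^n=O(1)$. Summing over the cells bounds $\mathrm E|\mathcal A|$ and $\mathrm E|\mathcal B|$. Markov's inequality gives the bound on $|S_\infty|$. ∎

### Proof of Proposition 5

Let $\theta\in\Theta_n$ have endpoints $(x_i,x_j)$. We change only the right endpoint, which preserves feasibility. We may assume $\pi_0>0$, since otherwise the likelihood does not depend on that endpoint.

*Step 1: a supporting line.* Write $y_m=y(x_m)$ and $\tau_m=\tau(x_m)$. By (RS), both are nondecreasing for $m\ge i$. Obtain $\theta'$ by moving the right endpoint to $x_{j'}$, where $j'>i$. Put

$$v=(x_{j'}-x_i)/\ell,\qquad w_1=\log(1+y_j),\qquad w_v=\log(1+y_j/v).$$

Observations that enter the interval contribute at least $w_v$, and those that leave would have contributed at most $w_v$. Hence

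$$L_n(\theta')-L_n(\theta)\ge(j'-j)w_v-\sum_{m=i}^j\log\frac{1+y_m}{1+y_m/v}.$$

The $m$th summand equals $-\log\{1-\tau_m(1-1/v)\}$. This is convex in $\tau_m$ and vanishes at $\tau_m=0$, so it is at most $(\tau_m/\tau_j)(w_1-w_v)$.

The function

$$\frac1{w_v}=\frac1{y_j}\int_0^1v^{1-z}(v+y_j)^z\,dz$$

is concave in $v$, because weighted geometric means are concave. Its derivative at $v=1$ is $\tau_j/w_1^2$. The tangent inequality gives $w_1-w_v\le w_v\tau_j(v-1)/w_1$. Combining these bounds,

$$L_n(\theta')-L_n(\theta)\ge w_v\{(j'-j)-s(x_{j'}-x_j)\},\qquad s=\frac T{w_1\ell}.\tag{13}$$

Now let $j$ be the largest index that maximizes the likelihood, with all parameters other than the right endpoint fixed. By (13), all points $(x_{j'},j')$ with $j'>i$ lie on or below the line of slope $s$ through $(x_j,j)$. Those with $j'>j$ lie strictly below it. Hence $j\in\mathcal H_i$, which proves the first claim.

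*Step 2: the sublist.* Put $\varepsilon=\sqrt{\Delta/(2n)}$. Keep the first vertex of each $\mathcal H_i$. For every other vertex $j$, let $s_j$ be the slope of the edge that ends there, and give $j$ the label

$$\big(\lfloor\varepsilon^{-1}\log(x_j-x_i)\rfloor,\ \lfloor\varepsilon^{-1}\log s_j\rfloor\big).$$

Keep the last vertex with each label. Both coordinates are monotone along the hull, and each takes at most $2+\varepsilon^{-1}\log\Lambda$ values. We therefore keep at most $4+2\varepsilon^{-1}\log\Lambda$ vertices for each $i$.

Suppose that the optimal $j$ from Step 1 is not kept, and let $j'>j$ be the kept vertex with the same label. The supporting line gives $s_j\ge s$. Concavity of the hull then gives

$$j'-j\ge s_{j'}(x_{j'}-x_j)\ge e^{-\varepsilon}s(x_{j'}-x_j).$$

Also $x_{j'}-x_j\le(e^\varepsilon-1)\ell$ and $w_v\le w_1$. By (13), moving to $j'$ loses at most

$$T(1-e^{-\varepsilon})(e^\varepsilon-1)\le2n\varepsilon^2=\Delta.$$

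Taking the supremum over $\theta$ proves the bound on the loss. Finally, the listed pairs with left index $i$ depend on the data only through $x_i,\dots,x_n$, so both lists are tail rules. ∎
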